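# UNBIASED RARE-EVENT SIMULATION AT BOUNDED COST PER REPLICATION FOR EXPONENTIAL INTEGRALS OF SMOOTH GAUSSIAN FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the probability that the exponential integral of a Gaussian random field exceeds $e^b$. The field has constant variance and twice continuously differentiable paths on a Lipschitz domain in $R^d$. We assume smoothness, nondegeneracy and positivity conditions on the covariance, and that an effective mean is constant or peaks in the interior. We construct an exactly unbiased estimator whose relative variance and expected cost stay bounded as $b\to\infty$. If the effective mean is constant or has finitely many known nondegenerate maximizers, relative accuracy $\varepsilon$ takes $O(\varepsilon^{-2})$ expected operations, uniformly in large $b$. In these cases the relative variance can be made to vanish when the field is homogeneous. Other means require one preliminary computation of cost $O(b^{d/2})$, which in the worst case is necessary up to a logarithmic factor.

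## 1 INTRODUCTION

Let $\{f(t):t\in T\}$ be a centered Gaussian random field of unit variance on a compact set $T\subset R^d$. Given a function $\mu$ and a constant $\sigma>0$, we wish to compute, for large $b$,

$$w(b)=P\big(I(T)>e^b\big),\qquad I(T)=\int_T e^{\sigma f(t)+\mu(t)}\,dt. \tag{1}$$

Such probabilities arise for spatial point processes and for portfolio risk. For smooth homogeneous fields their asymptotics were found by Liu (2012) and Liu and Xu (2012a).

Liu and Xu (2012b) gave a weakly efficient importance sampling estimator for homogeneous, three times differentiable fields. To keep the relative bias below $\varepsilon$, they simulate the field on a lattice of somewhat more than $(b^2/\varepsilon)^d$ points, at a cost cubic in that number. The strongest result that we know is that of Liu and Xu (2014a). They obtain a strongly efficient estimator for homogeneous, twice differentiable fields whose mean is constant or has a unique interior maximum. That estimator also uses a lattice, so it is biased and its cost grows polynomially in $b$. Liu and Xu (2014b) obtain weak efficiency for Hölder continuous fields.

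For the supremum of a Gaussian field, Li and Liu (2015) reduced the polynomial cost of Adler, Blanchet, and Liu (2012) to a constant by discretizing only near the peak. The integral presents a further difficulty. A change of order $1/b$ in the level changes $w(b)$ by a constant factor, so $I(T)$ must be found to relative precision $1/b$, even after localization. Recent samplers of Li et al. (2026) and Wang, Katsevich, and Tong (2026) exploit the local geometry of Gaussian rare events, but they concern finite-dimensional inputs.

In this paper we remove both the bias and the growth of the cost per replication. Under Conditions A1–A4 below, our estimator is exactly unbiased and strongly efficient, and its expected cost in real arithmetic is bounded for large $b$ (Theorems 3 and 4). On Lipschitz domains these conditions are weaker than those of Liu and Xu (2012b), and they allow inhomogeneous fields. No set-up is needed when the effective mean is constant or has finitely many known nondegenerate maximizers. If the field is also homogeneous, a control variate makes the relative variance vanish (Theorem 5). Other means need a set-up of cost $O(b^{d/2})$, which is nearly optimal in the worst case (Proposition 6). For merely continuous fields satisfying A3, a simpler version is unbiased and weakly efficient at bounded expected cost (Theorem 7).

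Several ingredients come from earlier work. Raising the field at a random site follows Adler, Blanchet, and Liu (2012) and Liu and Xu (2012b). The scale of the overshoot and the gradient correction to the peak height appear in Liu and Xu (2014a). Altmayer and Neuenkirch (2015) smooth discontinuous payoffs by Gaussian integration by parts. We remove bias by the randomization of McLeish (2011) and Rhee and Glynn (2015), combined with Taylor expansions; for related constructions see Blanchet, Chen, and Glynn (2015), Blanchet, Glynn, and Pei (2019), and Zhou, Li, and Zhang (2021). Li et al. (2026) use a limiting quadratic model as a control variate. Our contribution is a random quadrature that attains precision $1/b$ with a bounded number of nodes, together with an estimator and a variance analysis that are uniform in $b$.

Section 2 gives the efficiency criteria, the change of measure, the algorithm and the theorems. Section 3 specializes the algorithm to an example, and Section 4 contains the proofs.

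## 2 MAIN RESULTS

### 2.1 Efficiency and Cost

**Definition 1** An estimator $L_b$ with $EL_b=w(b)$ is *weakly efficient* if $EL_b^2=o(w(b)^{2-\varepsilon})$ for every $\varepsilon>0$, and *strongly efficient* if $EL_b^2=O(w(b)^2)$. It has *vanishing relative error* if $Var(L_b)=o(w(b)^2)$.

The goal is an estimate $\hat w$ with

$$P\big(|\hat w/w(b)-1|>\varepsilon\big)\le\delta. \tag{2}$$

For a strongly efficient estimator, a median of averages achieves (2) with $O(\varepsilon^{-2}\log(2/\delta))$ replications.

We charge unit cost for real arithmetic, elementary functions, and uniform or normal variates. We also charge unit cost for evaluating $\mu$, the covariance function, their derivatives, and the signed distance to $\partial T$. The scalar $u$ in (3) is treated as an input. Samples of the field are not free: a Gaussian vector of length $n$ costs $O(n^3)$.

### 2.2 The Change of Measure

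Except in Theorem 7, $T$ is the closure of a bounded open set with Lipschitz boundary. We fix a compact neighborhood $U$ of $T$, and $f$ and $\mu$ are defined on an open set containing $U$. Let $C(s,t)=Cov(f(s),f(t))$, and put

$$\Lambda(t)=Cov(\nabla f(t)),\qquad \lambda=(\det\Lambda)^{1/2},\qquad m=(\mu-\log\lambda)/\sigma,\qquad X=f+m .$$

We call $m$ the *effective mean* and write $m^*=\max_Tm$. For a homogeneous field it differs from $\mu/\sigma$ by a constant. Our conditions are as follows.

- **A1** The paths of $f$ and the function $\mu$ are of class $C^2$, and the covariance function is of class $C^4$.
- **A2** $\Lambda$ is positive definite on $U$, and $C(s,t)<1$ for distinct $s,t\in U$.
- **A3** We are given a finite linear combination $Z=\sum_i a_if(s_i)$ of unit variance, with $s_i\in T$, and a constant $h_*>0$ such that $h(t)=Cov(Z,f(t))\ge h_*$ on $T$.
- **A4** Either $m$ is constant on $U$, or $m<m^*$ on $\partial T$.

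A variable $Z$ as in A3 exists whenever $\iint C\,d\nu\,d\nu>0$ for every probability measure $\nu$ on $T$. Indeed, a minimizing $\nu$ satisfies $\int C(s,t)\nu(ds)\ge\iint C\,d\nu\,d\nu$ for all $t\in T$, and it can be approximated by a finitely supported measure. In particular, $C\ge0$ suffices.

On a Lipschitz domain, Conditions C1–C4 of Liu and Xu (2012b) imply A1–A4. Only A3 needs comment. Their covariance is non-increasing along rays, and its limit along a ray is the mass at zero of a one-dimensional spectral measure. Hence $C\ge0$.

As in that paper, let $u\sim b/\sigma$ be the larger root of

$$\big(2\pi/(\sigma u)\big)^{d/2}e^{\sigma u}=e^b. \tag{3}$$

Define

$$T_+=\{t:\operatorname{dist}(t,T)\le u^{-1/3}\},\qquad T_-=\{t:\operatorname{dist}(t,T^c)>u^{-1/3}\}.$$

Let $\varphi$ be the standard normal density, in dimension $1$ or $d$, and let $\rho(z)\propto(1+|z|^2)^{-(d+1)/2}$ be the Cauchy density on $R^d$. We write $x^+$ and $x^-$ for positive and negative parts. A sampling density $q$ is chosen according to three cases.

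- **(a)** If $m$ is constant, $q$ is uniform on a fixed box containing $U$.
- **(b)** If $m$ has finitely many known maximizers $t_1,\dots,t_{n_*}$ in $T$, each with nonsingular Hessian, then $q(t)=n_*^{-1}\sum_i u^{d/2}\rho(\sqrt u\,(t-t_i))$.
- **(c)** Otherwise, take the lattice cubes of side $u^{-1/2}$ whose centers are within $2u^{-1/3}$ of $T$. On each cube let $\bar q$ be the largest value of $e^{um}$ at a vertex, and put $q=\bar q/\int\bar q$. An alias table (Vose 1991), built once at cost $O(b^{d/2})$, gives samples from $q$ at bounded cost.

Under the measure $Q$, the field is generated in two steps.

1. Draw independently $\tau\sim q$, a standard Cauchy variable $Y$, and a copy $\tilde f$ of the original field.
2. If $\tau\in T_+$, set $f=X-m$, where

$$X(t)=uC(\tau,t)+g(t),\qquad g(t)=m(t)+\tilde f(t)+\{Y/u-m(\tau)-\tilde f(\tau)\}C(\tau,t). \tag{4}$$

Given $(\tau,Y)$, the field $X$ has its original law conditioned on $X(\tau)=u+Y/u$. Outcomes with $\tau\notin T_+$ contribute zero throughout. The role of the likelihood ratio is played by $\mathcal R/J$, where

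$$J=u^d\int_{T_+}k(t)\,dt,\qquad k(t)=\exp\big(\min\{u(X(t)-u),\ \sigma(X(t)-u)\}\big), \tag{5}$$

$$\mathcal R=u^{d-1}e^{-u^2/2}\,\frac{e^{um(\tau)}}{q(\tau)}\,\pi(1+Y^2)\,\varphi\big(Y/u-m(\tau)\big)\,e^{-(1-\sigma/u)Y^+}. \tag{6}$$

Next we replace the indicator of the rare event by a smooth function. Let

$$\eta(t)=e^{\sigma f(t)+\mu(t)-b},\qquad S_j=\int_Th(t)^j\eta(t)\,dt,$$

so that $w(b)=P(S_0>1)$. Let $\partial$ denote differentiation along the shift $f\mapsto f+xh$. Thus $\partial Z=1$ and $\partial S_j=\sigma S_{j+1}$. Define

$$H_0=1,\qquad H_{j+1}=(Z-\partial)\frac{H_j}{\sigma S_1}. \tag{7}$$

By induction, $(\sigma S_1)^jH_j$ is a polynomial in $Z,S_2/S_1,\dots,S_{j+1}/S_1$, monic of degree $j$ in $Z$. In particular, $H_5=H(Z,1/S_1,S_2,\dots,S_6)$ for a fixed polynomial $H$.

For $a>0$, let $\iota_a(x)=1/x$ when $x\ge a$, and $\iota_a(x)=a^{-1}\sum_{i=0}^4(1-x/a)^i$ when $x<a$. With $J_*=u^{-du/\sigma}$, define the $C^4$ function

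$$\Psi(x_0,\dots,x_7)=\frac{(x_0^+)^5}{120\,u^5}\,H\big(Z,\iota_{h_*}(x_1),x_2,\dots,x_6\big)\,\iota_{J_*}(x_7). \tag{8}$$

Lemma 10 shows that, for large $b$,

$$w(b)=E^Q[\mathcal R\,\Psi(v)],\qquad v=\big(u(S_0-1),S_1,\dots,S_6,J\big). \tag{9}$$

### 2.3 The Algorithm

We estimate the eight integrals in $v$ from four random nodes. With $G=\nabla X(\tau)=\nabla m(\tau)+\nabla\tilde f(\tau)$, set

$$\hat t=\tau+\Lambda(\tau)^{-1}G/u,\qquad W=Y+\tfrac12G^\top\Lambda(\tau)^{-1}G,\qquad N=e^{\sigma W/u}. \tag{10}$$

The peak of $X$ is predicted to lie at $\hat t$ and to have height $u+W/u$. Let $\chi=1$ if $\operatorname{dist}(\hat t,T)\le u^{-1/3}/2$, and $\chi=0$ otherwise. Let $R$ be the Cholesky factor with $RR^\top=\Lambda(\tau)^{-1}$, and let $\varsigma=(\sigma u)^{d/2}\lambda(\tau)$.

Draw $z\sim\rho$ and, independently, $z'$ uniform on the unit ball, whose volume we denote by $v_d$. With $t_\pm=\hat t\pm(\sigma u)^{-1/2}Rz$, define

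$$\begin{aligned}
\hat S_j&=\frac{(h^j\eta1_T)(t_+)+(h^j\eta1_T)(t_-)}{2\varsigma\rho(z)},\qquad 0\le j\le6,\\
V_0&=u\Big\{\hat S_0-1+\chi N\Big(1-\frac{\varphi(z)}{\rho(z)}\Big)\Big\},\\
\hat J&=v_d\,(k1_{T_+})(\hat t+z'/u)+1_{\{|z|>1\}}\frac{(k1_{T_+})(\hat t+z/u)}{\rho(z)} .
\end{aligned} \tag{11}$$

Let $V=(V_0,\hat S_1,\dots,\hat S_6,\hat J)$, and let $\mathcal F$ be the $\sigma$-field generated by $(\tau,Y,\tilde f)$. A change of variables gives $E^Q[V|\mathcal F]=v$. By *copies* of $V$ we mean vectors computed from the same field with independent pairs $(z,z')$. We regard the derivative $\Psi^{(j)}(x)$ as a $j$-linear form.

**Algorithm 2**

1. Draw $\tau$ and $Y$. If $\tau\notin T_+$, output $L_b=0$. Otherwise set $n_0=1$ if $\tau\in T_-$, and $n_0=\lceil(\log u)^{2d+3}\rceil$ if not.
2. Draw $\tilde f(\tau)$, $\nabla\tilde f(\tau)$ and the $\tilde f(s_i)$. Compute $Z$ for the field (4), and compute (10).
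3. Draw a level $\ell\ge0$ with probability $p_\ell=(1-2^{-7/2})2^{-7\ell/2}$.
4. Let $B_1,\dots,B_4$ each be an average of $n_02^\ell$ fresh copies of $V$. If $\ell\ge1$, let $B_0$ be an average of $n_02^{\ell-1}$ further copies, and let $\tilde B$ be uniform on the segment from $B_0$ to $B_4$. The values of $\tilde f$ at all the nodes are drawn jointly, conditionally on Step 2.
5. Output $L_b=\mathcal RD$, where $D=\Delta_\ell/p_\ell$ and

$$\begin{aligned}
\Delta_0&=\sum_{j=0}^3\frac1{j!}\Psi^{(j)}(B_4)[B_1-B_4,\dots,B_j-B_4],\\
\Delta_\ell&=\frac16\Psi^{(4)}(\tilde B)[B_4-B_0,\,B_1-\tilde B,\,B_2-\tilde B,\,B_3-\tilde B],\qquad\ell\ge1 .
\end{aligned} \tag{12}$$

We use a fourth derivative so that the second moment at level $\ell$, of order $2^{-4\ell}$, decays faster than the cost $2^{3\ell}$ grows. Our first theorem concerns bias and cost.

**Theorem 3** Under A1–A4 there are constants $b_0$ and $\kappa$ such that, for all $b\ge b_0$,

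$$E^QL_b=w(b),$$

and the expected cost of Algorithm 2 is at most $\kappa$. In case (c) this excludes the one-time cost $O(b^{d/2})$ of the table.

The second concerns the variance.

**Theorem 4** Under A1–A4 there are constants $b_0$ and $\kappa$ such that, for all $b\ge b_0$,

$$E^QL_b^2\le\kappa\,w(b)^2 .$$

In cases (a) and (b), the accuracy (2) therefore has expected cost $O(\varepsilon^{-2}\log(2/\delta))$, uniformly in $b\ge b_0$. In case (c) one adds $O(b^{d/2})$. For homogeneous fields more is true.

**Theorem 5** Assume A1–A4, and let $f$ be homogeneous, with coordinates chosen so that $\Lambda$ is the identity. Suppose that we are in case (a) with the volume of $T$ known, or in case (b). Adding an explicit control variate to $L_b$ gives an estimator that, for large $b$, is unbiased, has bounded expected cost, and has vanishing relative error.

The set-up cost in case (c) is close to the best possible.

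**Proposition 6** Assume A1–A4 for a mean $\mu_0$ whose effective mean is nonconstant and equals its maximum on a ball in the interior of $T$. Consider the means $\mu=\mu_0+\psi$, where $\psi\ge0$ is smooth, is supported in that ball, and has $C^2$ norm at most one. Suppose that a randomized algorithm learns $\mu$ only by evaluating it and its derivatives at points, and that it achieves (2) with $\varepsilon=1/2$, $\delta=1/4$ for all these means. Then there is $c>0$ such that, for large $b$, it makes on average at least $c(b/\log b)^{d/2}$ evaluations when $\mu=\mu_0$.

Without smoothness we retain weak efficiency.

**Theorem 7** Let $T$ be a compact set of positive measure with a unit-cost membership test. Let $\mu$ and the paths of $f$ be continuous, and assume only A3. Run Algorithm 2 with $T_+=T$, $q$ uniform on a box containing $T$, the identity in place of $\Lambda$, $G=0$, $\chi=0$ and $n_0=1$. For large $b$ the estimator is unbiased and has bounded expected cost, and it is weakly efficient.

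**Remark 8** The constants depend on the model, including $d$, and have not been optimized. A single replication can be negative. We do not claim strong efficiency for nondifferentiable fields.

## 3 SIMULATION EXAMPLE

We specialize the algorithm to the test case of Liu and Xu (2012b); no numerical experiments are reported. Here $T=[0,1]$, $C(s,t)=e^{-(s-t)^2}$, $\mu=0$ and $\sigma=1$. Then $\Lambda=2$ and $m=-\frac12\log2$, so case (a) applies. We may take $Z=f(1/2)$ and $h_*=e^{-1/4}$. Formula (10) becomes

$$\hat t=\tau+\tilde f'(\tau)/(2u),\qquad W=Y+\tilde f'(\tau)^2/4,$$

and each copy of $V$ uses the nodes $\hat t\pm z/\sqrt{2u}$, $\hat t+z/u$ and $\hat t+z'/u$.

When $\tau\in T_-$, level $0$ uses at most $16$ nodes and level $\ell\ge1$ uses at most $18\cdot2^\ell$. The expected number of nodes is then below $19$, whatever the value of $b$. The larger batches near the endpoints are needed with probability $O(u^{-1/3})$.

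## 4 PROOF OF THE MAIN RESULTS

Throughout, $u$ is large. The positive constants $\kappa$ and $c$, and those implicit in $O(\cdot)$, depend only on the model and may change from line to line. We use two properties of a Lipschitz domain, valid for small $r$. The points within distance $r$ of $\partial T$ form a set of measure at most $\kappa r$. A ball of radius $r$ whose center is not interior to $T$ meets $T^c$ in measure at least $cr^d$.

Let $\|\cdot\|$ be the $C^2(U)$ norm, and put

$$\Xi=1+\|\tilde f\|+|Y|/u,\qquad\Theta=\Xi^{4/3},\qquad \bar w=u^{d-1}e^{-u^2/2}\int_{T_-}e^{um(t)}dt .$$

From (4) and (10),

$$\|g\|\le\kappa\Xi,\qquad0\le W-Y\le\kappa\Xi^2,\qquad|\hat t-\tau|\le\kappa\Xi/u,\qquad|Z|\le\kappa(u+\Xi). \tag{13}$$

We begin with several lemmas. The first is due to Fernique (1970).

**Lemma 9** If $\zeta$ is a centered Gaussian element of a separable Banach space, then $Ee^{\theta\|\zeta\|^2}<\infty$ for some $\theta>0$.

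The next lemma justifies the change of measure and the smoothing. It uses no differentiability of the paths.

**Lemma 10** For every integrable functional $\Gamma$ of the field,

$$E\Gamma=E^Q[\mathcal R\,\Gamma/J]. \tag{14}$$

Moreover, (9) holds.

*Proof.* By (5) and Fubini's theorem, $E\Gamma=u^d\int_{T_+}E[k(t)\Gamma/J]\,dt$. Condition on $X(t)=u+y/u$. The density of $y$ is

$$u^{-1}\varphi\big(u+y/u-m(t)\big)=u^{-1}e^{-u^2/2+um(t)-y}\,\varphi\big(y/u-m(t)\big),$$

and $k(t)e^{-y}=e^{-(1-\sigma/u)y^+}$. Dividing by the joint density of $(\tau,Y)$ gives (14).

Under $P$, the variable $Z$ is standard normal and independent of $f-Zh$. Let $\Phi_0=1_{\{S_0>1\}}$ and $\Phi_j=((S_0-1)^+)^j/j!$, so that $\partial\Phi_{j+1}=\sigma S_1\Phi_j$. Since $h_*\le h\le1$, we have $S_0\le S_1/h_*$ and $S_i\le S_1$ for $i\ge1$. Hence $\Phi_jH_j$ and $\Phi_{j+1}H_j/S_1$ are $O((1+|Z|)^j)$. Integration by parts in $Z$ thus has no boundary terms, and it gives $E[\Phi_jH_j]=E[\Phi_{j+1}H_{j+1}]$. Therefore $w(b)=E[\Phi_5H_5]$.

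It remains to show that $\Psi(v)=\Phi_5H_5/J$. Both sides vanish if $S_0\le1$. If $S_0>1$, then $S_1\ge h_*$, and we need only check that $J\ge J_*$. Put $a(t)=e^{\sigma(X(t)-u)}$ and $n=u/\sigma$, so that $k=\min(a^n,a)$. For $0<\vartheta\le1$ we have $a\le\vartheta+\vartheta^{1-n}k$. Take $\vartheta=u^{-d}$. By (3), $S_0>1$ implies

$$\int_Ta\ge cu^{-d/2}\ge2\vartheta\,mes(T),$$

where $mes$ is Lebesgue measure. Thus $\int_Tk\ge\vartheta^n\,mes(T)$, and $J\ge J_*$. ∎

The following lemma will be applied conditionally on $\mathcal F$.

**Lemma 11** Let $V$ have mean $v$ and take values in a compact convex set $\mathcal K\subset\{x\in R^8:|x|\le M\}$. Let $\Psi$ be $C^4$ near $\mathcal K$, with $|\Psi^{(j)}(x)|\le K1_{\{x_0>0\}}$ on $\mathcal K$ for $0\le j\le4$. Let $\beta$ be the supremum, over $n\ge n_0$, of the probability that an average of $n$ independent copies of $V_0$ is positive. Then

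$$ED=\Psi(v),\qquad E\Delta_\ell^2\le\kappa K^2(1+M)^8\beta^{1/2}2^{-4\ell},\qquad ED^2\le\kappa K^2(1+M)^8\beta^{1/2}.$$

*Proof.* Let $F(x)=\sum_{j=0}^3\Psi^{(j)}(x)[v-x,\dots,v-x]/j!$. On differentiating, the sum telescopes to

$$F'(x)[e]=\tfrac16\Psi^{(4)}(x)[e,v-x,v-x,v-x].$$

The vectors $B_1,B_2,B_3$ are independent with mean $v$. Hence $E\Delta_0=EF(B_4)$, and $E\Delta_\ell=EF(B_4)-EF(B_0)$ for $\ell\ge1$. So $\sum_{i\le\ell}E\Delta_i$ is the expectation of $F$ at an average of $n_02^\ell$ copies. By bounded convergence it tends to $F(v)=\Psi(v)$.

The bound on $\Delta_0$ is immediate. For $\ell\ge1$, Hoeffding's inequality shows that each of the four vectors in the brackets in (12) has $L^{16}$ norm at most $\kappa M2^{-\ell/2}$. The zeroth coordinate of $\tilde B$ is positive with probability at most $2\beta$. The Cauchy–Schwarz and Hölder inequalities now give the bound on $E\Delta_\ell^2$. Finally, $ED^2=\sum_\ell E\Delta_\ell^2/p_\ell$ and $\sum_\ell2^{-4\ell}/p_\ell<\infty$. In particular $D$ is integrable, and $ED=\sum_\ell E\Delta_\ell=\Psi(v)$. ∎

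We need two properties of the density $q$.

**Lemma 12** In each of the cases (a), (b) and (c),

$$\sup_{t\in T_+}\frac{e^{um(t)}}{q(t)}\le\kappa\int_{T_-}e^{um},\qquad Q(\tau\in T_+\setminus T_-)\le\kappa u^{-1/3}. \tag{15}$$

*Proof.* Case (a) follows from the bound on the measure of the boundary layer. In the other cases $m\le m^*-c$ near $\partial T$, and expansion at an interior maximizer gives $\int_{T_-}e^{um}\ge cu^{-d/2}e^{um^*}$.

In case (b), let $r$ be the distance from $t\in T_+$ to the nearest maximizer. Then $m(t)\le m^*-cr^2$ and $q(t)\ge cu^{d/2}(1+ur^2)^{-(d+1)/2}$, which gives the first bound. The Cauchy tail gives $Q(\tau\notin T_-)\le\kappa u^{-1/2}$.

In case (c), the function $m(t)+\kappa|t-t_0|^2$ is convex on a cube with center $t_0$. It attains its maximum at a vertex, so $e^{um}\le\kappa\bar q$. Also, the average of $m$ over the cube of side $u^{-1/2}$ centered at a vertex $s$ is $m(s)+O(1/u)$. By Jensen's inequality, $e^{um(s)}$ is at most $\kappa$ times the average of $e^{um}$ over that cube. Summing over vertices gives

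$$\int\bar q\le\kappa\int_{\{\operatorname{dist}(t,T)\le3u^{-1/3}\}}e^{um}\le\kappa\int_{T_-}e^{um}.$$

This proves the first bound. The second follows because $\bar q\le e^{u(m^*-c)}$ on $T_+\setminus T_-$, while $\int\bar q\ge cu^{-d/2}e^{um^*}$. ∎

The next lemma shows that the quadrature has precision $1/u$, apart from a nonnegative loss at the boundary.

**Lemma 13** Suppose that $\tau\in T_+$ and $\Xi\le u^{3/5}$. The following hold for all $z,z'$.

1. $0\le\hat S_j\le\kappa Ne^{-c|z|^2}$ for $0\le j\le6$. For each $\theta\in(0,1]$ and $u\ge\sigma/\theta$, we have $\hat J\le\kappa_\theta e^{\theta W+\kappa\Theta}$.
2. If $\chi=1$, then $\hat J\ge ce^{-W^--\kappa\Theta}$ and
$$V_0=u\big\{N\big(1-\Pi+O(\Theta/u)\big)-1\big\}.$$
Here $\Pi=\Pi(z)$ vanishes for $|z|>\log u$. For $|z|\le\log u$ it lies between $1/4$ and $1$ times
$$\big(1_{\{t_+\notin T\}}+1_{\{t_-\notin T\}}\big)\,\varphi(z)/\rho(z).$$
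3. If $\tau\in T_-$, then $\chi=1$ and $\Pi=0$.

*Proof.* Since the variance is constant, A1 gives

$$C(\tau,\tau+x)=1-\tfrac12x^\top\Lambda(\tau)x+\mathcal C_3(x)+O(|x|^4),$$

where $\mathcal C_3$ is a cubic form with bounded coefficients. Also $g(\tau+x)=Y/u+G^\top x+O(\Xi|x|^2)$. Put $x=a+\zeta$ with $a=\hat t-\tau$. Then $|a|\le\kappa\Xi/u$ and $\mathcal C_3(a+\zeta)=\mathcal C_3(\zeta)+O(|a|^3+|a||\zeta|^2)$. Complete the square and use $\Xi^3/u\le\Theta$. For $|\zeta|$ at most a small constant $r_1$, we get

$$u\{X(\hat t+\zeta)-u\}=W-\tfrac{u^2}2\zeta^\top\Lambda(\tau)\zeta+u^2\mathcal C_3(\zeta)+O\big(\Theta+u\Xi|\zeta|^2+u^2|\zeta|^4\big). \tag{16}$$

We claim that

$$u\{X(t)-u\}\le W+\kappa\Theta-cu^2|t-\hat t|^2,\qquad t\in U. \tag{17}$$

For $|t-\hat t|\le r_1$ this follows from (16), provided $r_1$ is small. For other $t$, A2 gives $C(\tau,t)\le1-c$. The left side is then at most $-cu^2+\kappa u\Xi$, while $|W|+u\Xi=O(u^{8/5})$. This proves (17).

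By (3), $\eta(t)/\varsigma=(2\pi)^{-d/2}e^{\sigma(X(t)-u)}\lambda(t)/\lambda(\tau)$. Since $\Theta\le u^{4/5}$, (17) gives the bound on $\hat S_j$. The upper bound on $\hat J$ follows from (17) and $k\le e^{\theta u(X-u)}$, which holds for $\sigma/u\le\theta\le1$. If $\chi=1$, the node $\hat t+z'/u$ lies in $T_+$, and (16) gives the lower bound on $\hat J$.

Now let $\chi=1$. For $|z|\le\log u$, expand $\log\lambda$ at $\tau$ and apply (16) with $\zeta=\pm(\sigma u)^{-1/2}Rz$. This yields

$$\eta(t_\pm)/\varsigma=N\varphi(z)\exp\big\{\pm\alpha(z)+O\big(\Theta(1+|z|^4)/u\big)\big\},\qquad|\alpha(z)|\le\kappa u^{-1/2}(1+|z|^3).$$

The term $\alpha$ collects the cubic form and the linear term of $\log\lambda$. The whole exponent tends to zero uniformly. On averaging the two signs, $\alpha$ cancels to first order:

$$\frac{\eta(t_+)+\eta(t_-)}{2\varsigma}=N\varphi(z)\big\{1+O\big(\Theta(1+|z|^6)/u\big)\big\}.$$

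Define $\Pi=\sum_\pm\eta(t_\pm)1_{\{t_\pm\notin T\}}/(2N\varsigma\rho(z))$. Since $(1+|z|^6)\varphi(z)/\rho(z)$ is bounded, the claims on $V_0$ and $\Pi$ follow. For $|z|>\log u$, both $\hat S_0/N$ and $\varphi/\rho$ are $O(1/u)$, so the formula holds with $\Pi=0$.

Part 3 holds because $|\hat t-\tau|$, and $|t_\pm-\tau|$ for $|z|\le\log u$, are $O(u^{-2/5})$. ∎

We can now bound the conditional second moment.

**Lemma 14** There is $\kappa_0$ with the following property. Let $\omega=1$ on $T_-$, $\omega=(\log u)^{\kappa_0}$ on $T_+\setminus T_-$, and $\omega=0$ elsewhere. For every $\theta>0$ and all sufficiently large $u$,

$$E^Q[L_b^2|\mathcal F]\le\kappa_\theta\,\bar w^2\,\omega(\tau)\,e^{\theta\|\tilde f\|^2}.$$

*Proof.* Let $\tau\in T_+$. Put $M=\sup|V|$ and $\underline J=\max(J_*,\inf\hat J)$, the extrema being over $(z,z')$. For $x\ge0$ and $j\le4$ we have $|\iota_a^{(j)}(x)|\le\kappa\max(x,a)^{-1-j}$. Also $1+|Z|/u\le\kappa\Xi$. Hence Lemma 11 gives

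$$E^Q[D^2|\mathcal F]\le\kappa\,\Xi^{10}(1+M)^\kappa(1+\underline J^{-10})\,\beta^{1/2}. \tag{18}$$

On every outcome $X-u\le\kappa\Xi$ and $N\le e^{\kappa\Xi+\kappa\Xi^2/u}$. If a node determined by $z$ lies in $T_+$, then $1/\rho(z)\le\kappa(u\Xi)^{d+1}$. Thus $M\le u^\kappa e^{\kappa\Xi+\kappa\Xi^2/u}$, and we always have the crude bound

$$E^Q[D^2|\mathcal F]\le\exp\{\kappa(u\log u+\Xi+\Xi^2/u)\}. \tag{19}$$

Call a nonnegative quantity *tame* if, for every $\theta>0$, it is at most $\kappa_\theta\exp\{\theta(\Xi^2+Y^+)\}$ for all $u\ge u_\theta$, with nonrandom $\kappa_\theta$ and $u_\theta$. Sums, products and fixed positive powers of tame quantities are tame. By (13), $\Xi$, $W^+$, $N$ and $e^{\kappa\Theta}$ are tame. We show that

$$(1+Y^-)^4\,E^Q[D^2|\mathcal F]\,/\,\omega(\tau)$$

is tame. By (18) we may assume that $\beta>0$.

*Case 1: $\Xi>u^{3/5}$.* Here $u\log u\le\Xi^2u^{-1/5}\log u$, so the bound (19) is tame. So is $Y^-\le u\Xi\le\Xi^{8/3}$.

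*Case 2: $\Xi\le u^{3/5}$ and $\chi=0$.* If one of $t_\pm$ lies in $T$, then $|z|\ge cu^{1/6}$. Lemma 13 therefore gives $\hat S_0\le\kappa Ne^{-cu^{1/3}}$. Since $\beta>0$, we have $\hat S_0>1$ for some $z$, and so $W\ge cu^{4/3}$. As $W-Y\le\kappa u^{6/5}$, also $Y\ge cu^{4/3}$. Hence $Y^-=0$, and (19) is again tame.

*Case 3: $\Xi\le u^{3/5}$ and $\chi=1$.* Let $\bar V_0$ and $\bar\Pi$ be averages over the same copies. By Lemma 13 and $1+x\le e^x$,

$$\bar V_0>0\quad\text{implies}\quad u\bar\Pi<\sigma W+\kappa\Theta. \tag{20}$$

Since $\beta>0$ and $\Pi\ge0$, it follows that $W\ge-\kappa\Theta$ and $Y^-\le\kappa\Xi^2$. So $|W|$ and $Y^-$ are tame. Lemma 13 then shows that $1/\underline J$ is tame, and that $M$ is at most a tame multiple of $1+u\sup\Pi$. If $\tau\in T_-$, then $\Pi=0$ and (18) finishes this case.

Suppose that $\tau\notin T_-$. Let $z_0$ be a point of least norm $r$ for which $t_+$ is not interior to $T$. Then

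$$\sup\Pi\le\kappa(\log u)^{d+1}e^{-r^2/2}.$$

If $r>\frac12\log u$, then $u\sup\Pi\le1$ and we are done. Otherwise consider those $z$ with $|z-z_0|\le1/\log u$ and $t_+\notin T$. By the Lipschitz property they form a set of measure at least $c(\log u)^{-d}$, and hence of $\rho$-probability at least $c(\log u)^{-2d-1}$. On this set $|z|\le\log u$ and $|z|^2\le r^2+2$, so $\Pi\ge ce^{-r^2/2}$.

By Chernoff's binomial bound there is $c_1>0$ such that every average of $n\ge n_0\ge(\log u)^{2d+3}$ copies satisfies

$$Q\big(\bar\Pi<c_1e^{-r^2/2}(\log u)^{-2d-1}\,\big|\,\mathcal F\big)\le e^{-c(\log u)^2}.$$

In view of (20), one of two alternatives holds.

- The first is $c_1ue^{-r^2/2}(\log u)^{-2d-1}<\sigma W+\kappa\Theta$. Then $M$ is at most a tame multiple of $(\log u)^{3d+2}$.
- The second is $\beta\le e^{-c(\log u)^2}$. Since $\Pi$ is bounded, $M$ is at most a tame multiple of $u$. Thus $(1+M)^\kappa\beta^{1/2}$ is tame.

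In both, (18) proves the claim for a suitable $\kappa_0$.

Finally, (6) and (15) give

$$\mathcal R^2\le\kappa\bar w^2(1+Y^2)^2\exp\{-Y^2/(2u^2)-Y^+\}.$$

We have $\Xi^2\le3(1+\|\tilde f\|^2+Y^2/u^2)$, and $(1+Y^2)^2(1+Y^-)^{-4}e^{-Y^+/2}$ is bounded. Applying tameness with a small enough parameter proves the lemma. ∎

### 4.1 Proof of Theorem 3

By Lemmas 9 and 14, $L_b$ is square integrable. Lemma 11 gives $E^Q[D|\mathcal F]=\Psi(v)$, so $E^QL_b=w(b)$ by (9).

At level $\ell$ the algorithm uses $O(n_02^\ell)$ nodes. They depend on $\tilde f$ only through the values drawn in Step 2. The values at the nodes therefore have the usual conditional Gaussian law. Successive conditioning generates them in $O(n_0^38^\ell)$ operations, even when the covariance matrix is singular. The remaining work is linear in the number of nodes, since $\Psi$ is a piecewise rational function of fixed form. Now $\sum_\ell p_\ell8^\ell<\infty$, and by (15) the expected cost is at most

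$$\kappa\big\{1+u^{-1/3}(\log u)^{6d+9}\big\},$$

which is bounded. ∎

### 4.2 Proof of Theorem 4

By (15), $E^Q\omega(\tau)$ is bounded. Since $\tau$ and $\tilde f$ are independent, Lemmas 9 and 14 give $E^QL_b^2\le\kappa\bar w^2$. It remains to prove that

$$w(b)\ge c\,\bar w. \tag{21}$$

Choose $K_0$ with $P(\|\tilde f\|\le K_0)\ge1/2$. For a constant $y_1>0$, consider the event

$$\{\tau\in T_-,\ \|\tilde f\|\le K_0,\ y_1\le Y\le y_1+1\}.$$

On it $\Xi\le K_0+2$ for large $u$. Taking expectations over $z$ in Lemma 13 gives

$$S_0\ge e^{\sigma y_1/u}(1-\kappa/u),$$

with $\kappa$ independent of $y_1$. Fix $y_1>\kappa/\sigma$, so that $S_0>1$ for large $u$. On the same event $J\le\kappa$ by Lemma 13, and $\mathcal R\ge cu^{d-1}e^{-u^2/2}e^{um(\tau)}/q(\tau)$. Now (14), with $\Gamma=1_{\{S_0>1\}}$, yields (21). ∎

The constant in (21), and the level from which it holds, depend on $\mu$ only through a bound on $\|\mu\|$.

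### 4.3 Proof of Theorem 5

We show that a normalized version of $L_b$ converges in $L^2$ to a variable that can be simulated and has a known mean.

In case (a), write $\tau=\tau_0$ and set

$$a_b=u^{d-1}e^{-u^2/2+um^*},\qquad\Omega=1_T(\tau_0)/q(\tau_0).$$

In case (b), write $\tau=\tau_0+u^{-1/2}\xi$, with $\tau_0$ uniform among the maximizers and $\xi\sim\rho$ independent of it. Set

$$a_b=u^{d/2-1}e^{-u^2/2+um^*},\qquad\Omega=n_*\exp\{\tfrac12\xi^\top\nabla^2m(\tau_0)\xi\}/\rho(\xi).$$

In both cases $a_b$, $\bar w$ and $w(b)$ are of the same order.

Use the same random inputs for all $b$, with each batch reading an initial segment of its own sequence of pairs $(z,z')$. Include $\tau_0$ and $\xi$ in $\mathcal F$. Fix an outcome of $\mathcal F$ with $\tau_0$ interior to $T$. Eventually $\tau\in T_-$, and

$$\mathcal R/a_b\to\mathcal R_\infty=\Omega\,\pi(1+Y^2)\varphi(m^*)e^{-Y^+},\qquad Z/u\to h(\tau_0),\qquad W\to W_\infty=Y+\tfrac12|\nabla\tilde f(\tau_0)|^2 .$$

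At points tending to $\tau_0$, the Hessian of $g$ tends to

$$A=\nabla^2m(\tau_0)+\nabla^2\tilde f(\tau_0)+\{m^*+\tilde f(\tau_0)\}I_d .$$

By homogeneity, $C(\tau,\tau+x)=1-|x|^2/2+\mathcal C_4(x)+o(|x|^4)$ for a fixed quartic form $\mathcal C_4$. So, for fixed $z$,

$$\eta(t_\pm)/\varsigma=N\varphi(z)\big\{1+u^{-1}\big(\tfrac12z^\top Az+\mathcal C_4(z)/\sigma+o(1)\big)\big\}.$$

Put $k_\infty(z)=\min(1,e^{W_\infty-|z|^2/2})$. Then $V$ converges, for each $(z,z')$, to the vector $V_\infty$ with coordinates

$$\begin{aligned}
V_{\infty,0}&=\sigma W_\infty+\big\{\tfrac12z^\top Az+\mathcal C_4(z)/\sigma\big\}\varphi(z)/\rho(z),\\
V_{\infty,j}&=h(\tau_0)^j\varphi(z)/\rho(z),\qquad1\le j\le6,\\
V_{\infty,7}&=v_dk_\infty(z')+1_{\{|z|>1\}}k_\infty(z)/\rho(z).
\end{aligned}$$

By Lemma 13, $V$ stays in a compact subset of $\{x_7>0\}$ that does not depend on $u$. On such sets $\Psi$ converges uniformly, with four derivatives, to

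$$\Psi_\infty(x)=\frac{\{x_0^+\,h(\tau_0)\,\iota_{h_*}(x_1)/\sigma\}^5}{120\,x_7}.$$

Define $D_\infty$ by Steps 3–5 of the algorithm, using $V_\infty$, $\Psi_\infty$ and $n_0=1$. Put $L_\infty=\mathcal R_\infty D_\infty$, with $L_\infty=0$ if $\tau_0\notin T$. Given $\mathcal F$, each $\Delta_\ell$ converges boundedly, and Lemma 11 bounds its second moment by a multiple of $2^{-4\ell}$, uniformly in $u$. Hence, almost surely,

$$E^Q\big[(1_{\{\tau\in T_-\}}L_b/a_b-L_\infty)^2\,\big|\,\mathcal F\big]\to0 .$$

By Lemma 14 and its limit as $u\to\infty$, these conditional expectations are dominated by $\kappa_\theta e^{\theta\|\tilde f\|^2}$. This is integrable for small $\theta$. Lemma 14 and (15) also give $E^Q[L_b^2;\tau\notin T_-]=o(a_b^2)$. Thus $L_b/a_b\to L_\infty$ in $L^2$.

We next compute the mean of $L_\infty$. Let

$$\gamma=\frac{\operatorname{tr}A}{2\sigma}+\frac1{\sigma^2}\int\mathcal C_4(z)\varphi(z)\,dz,\qquad J_\infty(x)=\int_{R^d}\min\big(1,e^{x-|z|^2/2}\big)dz .$$

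Lemma 11 gives $E^Q[D_\infty|\mathcal F]=((W_\infty+\gamma)^+)^5/(120J_\infty(W_\infty))$. By homogeneity, $\nabla\tilde f(\tau_0)$ is standard normal and independent of $(\gamma,\Omega)$. The factor $\pi(1+Y^2)$ cancels the density of $Y$. Change variables from $Y$ to $x=W_\infty$ and use

$$\int\varphi(z)e^{-(x-|z|^2/2)^+}dz=(2\pi)^{-d/2}e^{-x}J_\infty(x),\qquad\int e^{-x}\frac{((x+\gamma)^+)^5}{120}\,dx=e^\gamma .$$

The result is

$$E^QL_\infty=(2\pi)^{-d/2}\varphi(m^*)\,E^Q[\Omega e^\gamma].$$

This constant is explicit. Given $\tau_0$, the variable $\gamma$ is normal with known mean and variance, and it is independent of $\Omega$. In case (a) its law does not depend on $\tau_0$, and $E^Q\Omega=mes(T)$. In case (b), $E^Q[\Omega|\tau_0]=n_*(2\pi)^{d/2}\det(-\nabla^2m(\tau_0))^{-1/2}$.

The estimator

$$\tilde L_b=L_b-a_b\big(L_\infty-E^QL_\infty\big)$$

is unbiased, and its variance is $a_b^2\,Var(L_b/a_b-L_\infty)=o(w(b)^2)$. To compute it, we add $\tilde f$ and its first two derivatives at $\tau_0$ to the Gaussian vector of Step 2. The expected cost remains bounded. ∎

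### 4.4 Proof of Proposition 6

Let $w_0$ and $m^*$ refer to $\mu_0$. The upper bound in Section 4.2 gives $w_0\le\kappa u^{d-1}e^{-u^2/2+um^*}$.

Put $r=K_1\sqrt{(\log u)/u}$. The given ball contains at least $cr^{-d}$ disjoint balls of radius $r$, with centers $x_i$. Fix a smooth $\psi_*\ge0$ that is supported in the open unit ball, has $C^2$ norm at most one, and is at least $c_0>0$ on the ball of radius $1/2$. The functions $\psi_i(t)=r^2\psi_*((t-x_i)/r)$ are admissible. The bound (21) is uniform over them, so the corresponding probabilities $w_i$ satisfy

$$w_i/w_0\ge c\,r^du^{c_0K_1^2/\sigma}.$$

Choose $K_1$ with $c_0K_1^2/\sigma>d/2$. Then $w_i>3w_0$ for large $b$, and no output is accurate for both $\mu_0$ and $\mu_0+\psi_i$.

Run the algorithm on these two means with the same random inputs. The runs agree unless the run on $\mu_0$ evaluates the mean in the $i$th ball. Each run succeeds with probability at least $3/4$, so such an evaluation has probability at least $1/2$. Summing over $i$ proves the bound. ∎

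### 4.5 Proof of Theorem 7

Use the supremum norm on $T$ in the definition of $\Xi$. Lemmas 10 and 11 remain valid. So does (19), whose proof now needs only $X-u\le\kappa\Xi$, $|Z|\le\kappa(u+\Xi)$ and $\hat t=\tau$. Also

$$\mathcal R^2\le e^{-u^2+\kappa u}(1+Y^2)^2e^{-Y^2/(2u^2)}.$$

With Lemma 9, these bounds give $E^QL_b^2\le e^{-u^2+\kappa u\log u}$. Unbiasedness and the cost bound follow as in Section 4.1.

Let $T'\subset T$ have positive measure and small diameter, and let $\bar f$ be the average of $f$ over $T'$. By continuity, the variance of $\bar f$ can be made arbitrarily close to one. Jensen's inequality gives $I(T)\ge mes(T')\,e^{\sigma\bar f+\min_T\mu}$. Hence $\liminf_{b\to\infty}u^{-2}\log w(b)\ge-1/2$, and weak efficiency follows. ∎
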